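# Signature Regression of Stochastic Processes without Normalisation or Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on the signature of a path is known to be consistent if the signature is normalised to be bounded, or if the path has tails light enough for signature functionals to be dense in $L^2$. We determine what happens with neither safeguard. For ridge parameters that vanish at most polynomially fast, ridge regression with the ordinary signature kernel of paths dilated by $\sigma_n$ is universally consistent if and only if $\sigma_n\to\infty$ and $\sigma_n=O(\log n)$. At any fixed scale, a single law with finite moments of all orders defeats every sequence of ridge parameters. We also characterise the kernels, bounded or not, for which ridge regression is universally consistent under all standard ridge sequences. Finally, unpenalised least squares can succeed even where density fails. For time series with $D$ recorded values, least squares on the truncated signature is consistent whenever $\mathbb P(|X|>r)=o(r^{1-D})$, and this threshold is sharp. This covers the discretely observed Black–Scholes model. It also shows that polynomial regression on the real line, with a validated degree, is universally consistent.

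**Keywords:** stochastic processes, nonparametric regression, signature kernel, unbounded kernels, universal consistency, heavy tails, polynomial least squares

## 1 Introduction

Forecasting, filtering and optimal stopping all require the conditional expectation of a response $Z$ given a time-dependent covariate $X$. A widely used method regresses $Z$ linearly on the signature of $X$, the sequence of its iterated integrals. One either truncates the signature and applies least squares [18, 11], or applies ridge regression with the signature kernel [17, 20].

Signature coordinates behave like monomials, and they inherit the difficulties of monomials on unbounded domains. They need not be integrable, and when they are, their span need not be dense in $L^2$. Schell and Alaifari [21] avoid both difficulties through the tensor normalisation of Chevyrev and Oberhauser [9], which shrinks each path until its signature lies in a fixed ball. They obtain density for every law, and from it consistent estimators. This leaves open the corresponding question for the unmodified methods:

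$$\textit{does regression on the ordinary signature learn }\ \mathbb E[Z\,|\,X]\ \textit{ under every law of }(X,Z)\,? \tag{1}$$

We answer (1) for both methods. Consistency means that the prediction at an independent test path converges in probability. In our main positive results, a simple damping of the prediction gives convergence in mean square.

**Ridge regression.** Dilate all paths by a common factor $\sigma_n$, and let the ridge parameter vanish at most polynomially fast. The ordinary signature kernel is then universally consistent exactly when

$$\sigma_n\to\infty\qquad\text{and}\qquad \sigma_n=O(\log n) \tag{2}$$

(Theorem 5.1). So heavy tails can be handled by enlarging all paths, with no need to shrink the long ones. At a fixed scale the answer to (1) is negative for every ridge sequence (Theorem 5.2).

**The role of boundedness.** An arbitrary kernel is universally consistent for all standard ridge sequences if and only if the *bounded functions in its Hilbert space* are dense in every $L^2$ space (Theorem 2.3). The kernel itself need be neither bounded nor integrable. Dilation is what gives the signature kernel enough bounded functions.

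**Least squares.** If $X$ is a time series with $D$ recorded values, then least squares on the truncated signature, at a suitable or validated level, is consistent whenever

$$r^{D-1}\,\mathbb P(|X|>r)\longrightarrow0\qquad(r\to\infty). \tag{3}$$

For $D\ge2$ it can fail when the left side of (3) is merely bounded (Theorem 5.6). Condition (3) does not imply density. In the Black–Scholes model, the population least squares fit can be zero at every level while the sample fit converges to the correct nonzero function (Example 5.7). For $D=1$, condition (3) always holds.

Section 2 treats general non-integrable features. Section 3 establishes the properties of the signature that we need, and Section 4 isolates two causes of inconsistency. Section 5 combines these into the main theorems. The longer technical proofs are in the Appendix.

We end with the closest earlier work. Density of the normalised signature is due to [21] and, independently, [3]. For the ordinary signature it is proved under integrability conditions in [7, 6]. Bayer and Kellermann [2] prove rates and consistency for the ordinary signature kernel $\kappa$, assuming both density and $\mathbb E\,\kappa(X,X)<\infty$. The latter already fails for geometric Brownian motion. The least squares theory of [14] assumes that the population approximation error decays. For the theory of bounded kernels see [23]; the recent paper [10] studies universality of unbounded kernels over the laws that integrate them. Our damped estimator is the Vovk–Azoury–Warmuth forecaster [25, 1], and Lemma 2.2 is a version of the leave-one-out argument of Forster and Warmuth [12], see also [19]. Other borrowed ideas are credited where they occur.

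## 2 Regression with Non-Integrable Features

This section fixes the estimators (Section 2.1), bounds their error without moment assumptions on the features (Section 2.2), and characterises the universally consistent kernels (Section 2.3).

### 2.1 Estimators and Notions of Consistency

Let $\varphi$ be a measurable map from a measurable space $\mathcal X$ to a separable Hilbert space $\mathcal H$, and write $h_\ell:=\langle\ell,\varphi(\cdot)\rangle$. Then $H:=\{h_\ell:\ell\in\mathcal H\}$ is the reproducing kernel Hilbert space of the kernel $\langle\varphi(\cdot),\varphi(\cdot)\rangle$. We denote its subspace of bounded functions by $H_b$.

Let $(X_i,Z_i)_{i\ge0}$ be iid copies of a pair $(X,Z)$ in $\mathcal X\times\mathbb R$ with $\mathbb EZ^2<\infty$. Let $P$ be the law of $X$ and $f(x):=\mathbb E[Z\,|\,X=x]$. The pairs $1,\dots,n$ are the training sample and $X_0$ is the test point. Given a ridge parameter $\lambda_n$, put $\rho:=n\lambda_n$ and

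$$\hat f_n:=h_{\hat\ell},\qquad \hat\ell\in\operatorname*{arg\,min}_{\ell\in\mathcal H}\ \sum_{i=1}^n\big(Z_i-h_\ell(X_i)\big)^2+\rho\|\ell\|^2 . \tag{4}$$

The map $\varphi$ may depend on $n$. If $\mathcal H$ is finite-dimensional, we allow $\rho=0$ and any measurable choice of minimiser. The fitted values are a contraction of the responses, and $\ell=0$ is a competitor in (4), so

$$\sum_{i=1}^n\hat f_n(X_i)^2\le\sum_{i=1}^nZ_i^2\qquad\text{and}\qquad\rho\|\hat\ell\|^2\le\sum_{i=1}^nZ_i^2 . \tag{5}$$

The *damped estimator* $\check f_n(x)$ is obtained by appending the observation $(x,0)$ to the sample, refitting with the same $\rho$, and evaluating at $x$.

**Definition 2.1.** Estimators $\hat f_n$ are *consistent* if $\hat f_n(X_0)\to f(X_0)$ in probability, and *mean-square consistent* if this convergence holds in $L^2$. They are *universally* so if this is true for every law of $(X,Z)$ with $\mathbb EZ^2<\infty$. A ridge sequence is *standard* if $\lambda_n\to0$ and $n\lambda_n\to\infty$.

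Convergence in probability is the natural notion for (4), because $\hat f_n$ need not lie in $L^2(P)$. If $Z$ is bounded, clipping a consistent estimator makes it mean-square consistent.

### 2.2 A Leave-One-Out Bound

Let $K$ be the Gram matrix of $\varphi(X_0),\dots,\varphi(X_n)$, which includes the test point. Put $W:=K(K+\rho I)^{-1}$ if $\rho>0$, and let $W$ be the orthogonal projection onto the range of $K$ if $\rho=0$. Thus $W$ maps responses at $X_0,\dots,X_n$ to fitted values, and $0\preceq W\preceq I$. For $g\in L^2(P)$ and $\mathbf g:=(g(X_i))_{i=0}^n$, define

$$B_n(g):=\frac{\mathbb E\big[\mathbf g^\top(I-W)\mathbf g\big]}{n+1}=\frac1{n+1}\,\mathbb E\min_{\ell}\Big\{\sum_{i=0}^n(g-h_\ell)^2(X_i)+\rho\|\ell\|^2\Big\}. \tag{6}$$

Then $B_n^{1/2}$ is a seminorm dominated by the $L^2(P)$ norm, and

$$B_n(g)\le\|g-h_\ell\|_{L^2(P)}^2+\lambda_n\|\ell\|^2\qquad\text{for every }\ell. \tag{7}$$

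The minimum in (6) is inside the expectation, so $B_n(g)$ can be much smaller than (7) suggests. Section 5.3 depends on this.

**Lemma 2.2.** *The following hold.*

*(i) $\check f_n(X_0)=\sum_{j\ge1}W_{0j}Z_j=(1-W_{00})\hat f_n(X_0)$.*

*(ii) $\mathbb E\big(\check f_n(X_0)-f(X_0)\big)^2\le2B_n(f)+2\,\mathbb E[W_{00}Z_0^2]$.*

*(iii) If $\rho=0$, then $\mathbb EW_{00}\le\dim H/(n+1)$. If $\rho>0$, and $\operatorname{dist}(\varphi(x),E)\le r$ on a measurable set $G$ for some subspace $E\subset\mathcal H$, then*

$$\mathbb EW_{00}\le P(G^c)+\frac{\dim E}{n+1}+\frac{r^2}{\rho}.$$

*In particular, if $B_n(f)\to0$ and $\mathbb EW_{00}\to0$, then $\check f_n$ is mean-square consistent and $\hat f_n$ is consistent.*

*Proof.* (i) The first identity is the definition of $\check f_n$. The vector $\hat\ell$ remains a minimiser when the observation $(X_0,\hat f_n(X_0))$ is appended. Hence $\hat f_n(X_0)=W_{00}\hat f_n(X_0)+\sum_{j\ge1}W_{0j}Z_j$.

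(ii) With $\mathbf f:=(f(X_i))_{i=0}^n$,

$$\check f_n(X_0)-f(X_0)=-\big((I-W)\mathbf f\big)_0-W_{00}f(X_0)+\sum_{j\ge1}W_{0j}\big(Z_j-f(X_j)\big).$$

The last sum is centred given the covariates. Put $v(x):=\operatorname{Var}(Z\,|\,X=x)$. By exchangeability and $W^2\preceq W$, its second moment is

$$\mathbb E\sum_{j\ge1}W_{0j}^2v(X_j)=\mathbb E\Big[v(X_0)\sum_{j\ge1}W_{j0}^2\Big]\le\mathbb E[W_{00}v(X_0)].$$

Similarly, $\mathbb E((I-W)\mathbf f)_0^2=\mathbb E|(I-W)\mathbf f|^2/(n+1)\le B_n(f)$. Now use $W_{00}^2\le W_{00}$ and $f^2+v=\mathbb E[Z^2|X=\cdot\,]$.

(iii) Exchangeability gives $\mathbb EW_{00}=\mathbb E\operatorname{tr}W/(n+1)$, which settles the case $\rho=0$. Otherwise let $E'$ be the span of $E$ and those $\varphi(X_i)$ with $X_i\notin G$. Write $K=K_1+K_2$, where $K_1$ and $K_2$ are the Gram matrices of the components in $E'$ and its orthogonal complement. Then

$$\operatorname{tr}W\le\operatorname{tr}K_1(K_1+\rho I)^{-1}+\operatorname{tr}K_2/\rho\le\dim E'+(n+1)r^2/\rho .$$

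For the final claim, $W_{00}\to0$ in probability, so $\mathbb E[W_{00}Z_0^2]\to0$ by dominated convergence. Apply (ii) and then (i). □

### 2.3 Which Kernels Are Universally Consistent?

**Theorem 2.3.** *Let $\varphi$ be independent of $n$.*

*(a) Fix $P$. Ridge regression is consistent for all square-integrable responses and all standard ridge sequences if and only if $H\cap L^2(P)$ is dense in $L^2(P)$. In that case the damped estimator is mean-square consistent.*

*(b) The conditions in (a) hold for every $P$ if and only if $H_b$ is dense in $L^2(P)$ for every $P$.*

*Proof.* (a) Under density, (7) gives $B_n(f)\to0$. Lemma 2.2 (iii) with $E=\{0\}$ gives $\limsup_n\mathbb EW_{00}\le P(\|\varphi\|>r)$ for every $r$. This proves sufficiency.

If density fails, choose a bounded $f$ outside the closure of $H\cap L^2(P)$, and let $Z=f(X)$. Put $\mathcal C:=\{h\in H:\|h\|_{L^2(P)}\le\|f\|_\infty\}$. Then

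$$\delta:=\inf_{h\in\mathcal C}\int1\wedge|h-f|\,\mathrm dP>0,$$

because an $L^2$-bounded sequence converging to $f$ in measure would converge to it weakly.

Keep $\lambda_n=\lambda$ fixed for the moment. By (5), the vectors $\hat\ell$ stay bounded. Almost surely, for every $R\in\mathbb N$, the operators $\frac1n\sum_{i=1}^n\varphi(X_i)^{\otimes2}\mathbb 1\{\|\varphi(X_i)\|\le R\}$ converge in Hilbert–Schmidt norm to their mean. On this event, (5) and weak lower semicontinuity show that every weak subsequential limit $\ell$ of $\hat\ell$ satisfies

$$\int_{\{\|\varphi\|\le R\}}h_\ell^2\,\mathrm dP\le\|f\|_\infty^2\qquad\text{for all }R.$$

So $h_\ell\in\mathcal C$. Weak convergence of coefficients gives pointwise convergence of functions. Hence $\liminf_n\int1\wedge|\hat f_n-f|\,\mathrm dP\ge\delta$ almost surely.

By Fatou's lemma there are increasing $n_k\ge k^2$ such that $\mathbb E[1\wedge|\hat f_{n_k}(X_0)-f(X_0)|]\ge\delta/2$ when $\lambda=1/k$. The standard sequence given by $\lambda_n:=1/k$ for $n_k\le n<n_{k+1}$ is therefore inconsistent.

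(b) Sufficiency is clear. Suppose that $H_b$ is not dense in $L^2(P_0)$, and choose a bounded $g$ at $L^2(P_0)$-distance greater than $1$ from $H_b$. For $M\in\mathbb N$, the set

$$C_M:=\{\ell:\|\ell\|\le M,\ \|h_\ell-g\|_{L^2(P_0)}\le1\}$$

is convex, bounded and closed by Fatou's lemma, hence weakly compact. Every $h_\ell$ with $\ell\in C_M$ is unbounded. So finitely many of the weakly open sets $\{\ell:|h_\ell(x)|>2^M\}$ cover $C_M$. The minimax theorem yields a probability measure $P_M$ on the corresponding points $x$ with $\int h_\ell^2\,\mathrm dP_M\ge4^M$ for all $\ell\in C_M$. If $C_M$ is empty, take $P_M:=P_0$.

Put $P:=\sum_{M\ge0}2^{-M-1}P_M$. If $\|h_\ell-g\|_{L^2(P)}\le1/2$, then $\ell\in C_M$ for all large $M$. This gives $\|h_\ell\|^2_{L^2(P)}\ge2^{M-1}$ for all large $M$, which is impossible since $g$ is bounded. So $H\cap L^2(P)$ is not dense in $L^2(P)$. □

**Example 2.4.** The Hilbert space of the kernel $e^{\langle x,y\rangle}$ on $\mathbb R^D$ contains all trigonometric polynomials. So this kernel is universally consistent, however heavy the tails of $X$. ◆

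## 3 Time-Dependent Data and the Ordinary Signature

After fixing notation (Section 3.1), we show that the signature has many bounded linear functionals (Section 3.2). We then estimate how many directions are needed to approximate the dilated signatures of a small ball of paths (Section 3.3).

### 3.1 Paths, Signatures and Their Kernels

Let $\mathcal X$ now be the separable Banach space of absolutely continuous paths $x:[0,1]\to\mathbb R^d$ with $x_0=0$, normed by $\|x\|:=\int_0^1|\dot x_t|\,\mathrm dt$. We fix the starting point because the signature does not see it. Put $\bar x_t:=(t,x_t)$, and let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$, with $e_0$ the time direction. The levels of the signature are $S_0:=1$ and

$$S_k(x):=\int_{0<t_1<\dots<t_k<1}\mathrm d\bar x_{t_1}\otimes\dots\otimes\mathrm d\bar x_{t_k},\qquad\|S_k(x)\|\le\frac{(1+\|x\|)^k}{k!}.$$

They are continuous in $x$. By the shuffle identity, $\langle u,S_j\rangle\langle v,S_k\rangle=\langle w,S_{j+k}\rangle$, where $w$ is a sum of $\binom{j+k}{j}$ index permutations of $u\otimes v$. See [13] for background.

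Let $\mathcal H:=\bigoplus_{k\ge0}(\mathbb R^{d+1})^{\otimes k}$. For positive weights $\gamma=(\gamma_k)$ and a scale $\sigma>0$, put

$$\varphi^\gamma:=(\sqrt{\gamma_k}\,S_k)_{k\ge0}\qquad\text{and}\qquad\varphi_\sigma:=(\sigma^kS_k)_{k\ge0}.$$

We only consider weights for which $\varphi^\gamma$ takes values in $\mathcal H$. The kernel $\kappa_\sigma(x,y):=\langle\varphi_\sigma(x),\varphi_\sigma(y)\rangle$ is the ordinary signature kernel of $\sigma\bar x$ and $\sigma\bar y$. We write $V_m$ for the span of the coordinates of $S_0,\dots,S_m$.

### 3.2 Bounded Linear Functionals of the Unbounded Signature

Let $\mathcal A$ be the set of all **bounded** functions on $\mathcal X$ of the form

$$h=\sum_{k\ge0}\langle\ell_k,S_k\rangle,\qquad\text{where }\|\ell_k\|\le Ca^k\text{ for some }C,a>0. \tag{8}$$

**Proposition 3.1.** *The set $\mathcal A$ is dense in $L^2(P)$ for every Borel probability measure $P$ on $\mathcal X$. Each $h$ as in (8) equals $\langle\ell^\sigma,\varphi_\sigma\rangle$ with $\|\ell^\sigma\|\le2C$, for every $\sigma\ge2a$.*

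The use of bounded infinite linear combinations of the signature goes back to Chevyrev and Lyons [8]. The passage from point separation to density follows [21, Section 4.1].

*Proof.* For the second claim take $\ell^\sigma_k:=\sigma^{-k}\ell_k$.

The elements of $\mathcal A$ are continuous. By the shuffle identity, the product of two functions (8) with constants $(C,a)$ and $(C',a')$ has the form (8) with constants $(CC',a+a')$. So $\mathcal A$ is an algebra containing the constants. For $\theta\in\mathbb R^{d+1}$, it contains the real and imaginary parts of

$$\int_0^1e^{\mathrm i\langle\theta,\bar x_t\rangle}\,\mathrm dt=\sum_{k\ge0}\mathrm i^k\big\langle\theta^{\otimes k}\otimes e_0,S_{k+1}(x)\big\rangle .$$

As a function of $\theta$, this is the Fourier transform of a measure whose support is the graph of $x$. Hence $\mathcal A$ separates points.

By the Lindelöf property, countably many elements of $\mathcal A$ already separate points. By the Lusin–Souslin theorem [16, Theorem 15.1], they generate the Borel $\sigma$-algebra. The bounded functions in the $L^2(P)$-closure of $\mathcal A$ form a vector space closed under bounded monotone limits. By the functional monotone class theorem, they include all bounded Borel functions. □

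### 3.3 The Dimension of a Dilated Ball of Paths

The next two lemmas locate a transition at $\sigma\asymp\log n$. Their proofs are in Appendix A.1.

**Lemma 3.2.** *Given $L,c,A>0$, there is $\varepsilon\in(0,1)$ with the following property. For every piecewise linear $z\in\mathcal X$ with $\|z\|\le L$ and all sufficiently large $n$, there is a subspace $E\subset\mathcal H$ with $\dim E\le n^{2/3}$ such that*

$$\operatorname{dist}(\varphi_\sigma(x),E)\le2n^{-A}\qquad\text{whenever }\|x-z\|\le\varepsilon\text{ and }\sigma\le c\log n .$$

**Lemma 3.3.** *Let $z\in\mathcal X$, $\eta,\sigma>0$ and $j\in\mathbb N$. For every subspace $E\subset\mathcal H$ with $\dim E<2^j$, there is $x\in\mathcal X$ with*

$$\|x-z\|\le\eta\qquad\text{and}\qquad\operatorname{dist}(\varphi_\sigma(x),E)\ge\Big(\frac{\eta\sigma^2}{4j^2}\Big)^j .$$

## 4 Two Obstructions to Consistency

Rare long paths can make the fitted function too rigid near the origin (Section 4.1). Pairs of nearby paths can make it reproduce the noise (Section 4.2).

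### 4.1 Long Paths and Underfitting

The following lemma holds on any covariate space. It is proved in Appendix A.2.

**Lemma 4.1.** *Let $x^{(j)}$, $j\in\mathbb Z$, be distinct points with*

$$P(\{x^{(j)}\})\ge p_j=p_{-j}\ge c\,e^{-\sqrt{|j|}}\qquad\text{and}\qquad f(x^{(j)})=\mathbb 1\{j=0\},$$

*where $c>0$. Suppose that, along an infinite set of sample sizes, there are integers $J=J_n\to\infty$ and random polynomials $\pi_n$ of degree at most $J/2$ such that*

$$\frac Jn\sum_{b=1}^J\frac1{b^2p_b}\longrightarrow0\qquad\text{and}\qquad\max_{|j|\le J}\big|\hat f_n(x^{(j)})-\pi_n(j)\big|\xrightarrow{\ \mathbb P\ }0 . \tag{9}$$

*Then the estimators (4) are not consistent along that set.*

**Proposition 4.2.** *Fix $s>0$, put $\tau:=1/(4es)$, and consider the straight paths $x^{(j)}_t:=\tau jt\,e_1$. Suppose that $P(\{x^{(j)}\})\ge c\,e^{-\sqrt{|j|}}$ for all $j\in\mathbb Z$, and that $f$ is the indicator of the zero path. Then $\hat f_n$ is inconsistent along every infinite set of sample sizes on which it is either*

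*(a) ridge regression with $\lambda_n\ge\exp(-(\log n)^{3/2})$ and weights, possibly depending on $n$, that satisfy $\gamma_k\le s^{2k}$ for $k\ge1$; or*

*(b) least squares on $V_{m_n}$ with $m_n=O(\log n)$.*

*Proof.* Take $J:=\lceil(\log n)^{7/4}\rceil$. The first quantity in (9) is $O(Je^{\sqrt J}/n)$, which tends to zero. Moreover, $S_k(x^{(j)})=(e_0+\tau je_1)^{\otimes k}/k!$ is a polynomial of degree $k$ in $j$. This settles (b).

In case (a), let $\pi_n(j)$ be the contribution of the levels $k\le J/2$ to $\hat f_n(x^{(j)})$. For $|j|\le J$, the remainder is at most

$$\|\hat\ell\|\sum_{k>J/2}\frac{(s(1+\tau J))^k}{k!}\le\|\hat\ell\|\,e^{-J/2}e^{es(1+\tau J)}=\|\hat\ell\|\,e^{es-J/4}.$$

By (5), $\mathbb E\|\hat\ell\|^2\le\mathbb EZ^2\exp((\log n)^{3/2})$. So (9) holds. □

### 4.2 Nearby Paths and Overfitting

**Proposition 4.3.** *Let $\sigma_n,\eta_n>0$, with $\eta_n\to0$ along an infinite set $\mathcal N\subset\mathbb N$. Put $j_n:=\lceil\log_2(5n)\rceil$ and*

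$$\theta_n:=\frac1{2000\,n^2}\Big(\frac{\eta_n\sigma_n^2}{4j_n^2}\Big)^{2j_n}. \tag{10}$$

*There are a law $\nu$ on the unit ball of $\mathcal X$ and sample sizes $n_1<n_2<\cdots$ in $\mathcal N$ with the following property. Let $P\ge\nu/2$, and let $Z-f(X)$ be standard normal and independent of $X$. Then, for $n\in\{n_k\}$ and $0<\lambda_n\le\theta_n$, ridge regression with $\kappa_{\sigma_n}$ satisfies*

$$\mathbb P\big(|\hat f_n(X_0)-f(X_0)|\ge1/4\big)\ge1/80 .$$

The proof, in Appendix A.2, uses Lemma 3.3 to build a Cantor set of paths. On this set, with probability bounded below, the prediction puts weight at least $1/2$ on a single noisy response.

## 5 Ordinary-Signature Regression: Estimation and Consistency

We now answer (1) for the signature kernel (Section 5.1), extend the positive answer (Section 5.2), and treat least squares (Section 5.3).

### 5.1 The Exact Range of Universally Consistent Scales

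**Algorithm I: Ridge Regression with the Dilated Signature Kernel**

1. **Input:** samples $(X_i,Z_i)_{i=1}^n$, a scale $\sigma_n$, a ridge parameter $\lambda_n$, and a query path $x$.
2. Compute $\mathbf K:=(\kappa_{\sigma_n}(X_i,X_j))_{i,j=1}^n$ and $\mathbf k:=(\kappa_{\sigma_n}(x,X_i))_{i=1}^n$, for example by the Goursat equation of [20].
3. With $\rho:=n\lambda_n$, compute the weights $\omega(x):=(\mathbf K+\rho I)^{-1}\mathbf k$.
4. **Output:**
$$\hat f_n(x)=\sum_{j=1}^n\omega_j(x)Z_j\qquad\text{and}\qquad\check f_n(x)=\frac{\rho\,\hat f_n(x)}{\rho+\kappa_{\sigma_n}(x,x)-\mathbf k^\top\omega(x)} .$$

The formula for $\check f_n$ follows from Lemma 2.2 (i) by taking a Schur complement.

**Theorem 5.1.** *Let $\lambda_n\to0$, with $\lambda_n\ge n^{-A}$ for some $A>0$ and all large $n$. Then $\hat f_n$ in Algorithm I is universally consistent if and only if*

$$\sigma_n\to\infty\qquad\text{and}\qquad\sigma_n=O(\log n).$$

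*In that case $\check f_n$ is universally mean-square consistent.*

*Proof. Sufficiency.* Since $\sigma_n\to\infty$ and $\lambda_n\to0$, Proposition 3.1 and (7) give $\limsup_nB_n(f)\le\|f-h\|^2_{L^2(P)}$ for every $h\in\mathcal A$. Hence $B_n(f)\to0$.

Let $\sigma_n\le c\log n$ for large $n$, and fix $\delta>0$. Choose $L$ with $\mathbb P(\|X\|>L)\le\delta$, and take $\varepsilon$ from Lemma 3.2. Piecewise linear paths of norm at most $L$ are dense in the ball of radius $L$. So some finite union $G$ of open $\varepsilon$-balls around such paths has $P(G)\ge1-2\delta$. Apply Lemma 2.2 (iii) to the sum of the corresponding subspaces:

$$\mathbb EW_{00}\le2\delta+O(n^{-1/3})+4n^{-1-A}.$$

Thus $\mathbb EW_{00}\to0$, and Lemma 2.2 gives both consistency claims.

*Necessity.* If $\sigma_n\le s$ along a subsequence, Proposition 4.2 (a) provides a law for which $\hat f_n$ is inconsistent. If $\sigma_n/\log n\to\infty$ along a subsequence, apply Proposition 4.3 with $\eta_n:=16j_n^2/\sigma_n^2$. Then $\theta_n\ge(5n)^4/(2000n^2)\to\infty$, so $\hat f_n$ is inconsistent for $P=\nu$ and a pure noise response. □

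**Theorem 5.2.** *For every $\sigma>0$ there is a pair $(X,Z)$, with $\|X\|$ and $Z$ having finite moments of all orders, such that ridge regression with $\kappa_\sigma$ is inconsistent for every sequence $\lambda_n>0$. For the same pair, least squares on $V_{m_n}$ is inconsistent whenever $\dim V_{m_n}\le n$ for all large $n$.*

*Proof.* Take $\nu$ and $(n_k)$ from Proposition 4.3 with $\sigma_n=\sigma$ and $\eta_n=1/\log n$. Then $\theta_n=\exp(-O(\log n\log\log n))$. Take the paths $x^{(j)}$ from Proposition 4.2 with $s=\sigma$. Put

$$P:=\tfrac12\nu+c\sum_{j\in\mathbb Z}e^{-\sqrt{|j|}}\delta_{x^{(j)}},\qquad Z:=\mathbb 1\{X=0\}+\xi,$$

where $c$ is the normalising constant and $\xi$ is an independent standard normal variable. All moments are finite.

If $\lambda_{n_k}\le\theta_{n_k}$ infinitely often, Proposition 4.3 applies. Otherwise $\lambda_{n_k}\ge\exp(-(\log n_k)^{3/2})$ for all large $k$, and Proposition 4.2 (a) applies.

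The proof of Lemma 3.3 shows that $\dim V_{2j}\ge2^j$. So $\dim V_{m_n}\le n$ forces $m_n=O(\log n)$, and Proposition 4.2 (b) applies. □

For the weighted signature kernels of [5], the same results give a criterion that involves no scale parameter.

**Corollary 5.3.** *Suppose that $\gamma_k^{1/k}$ has a limit in $[0,\infty]$, and fix any standard ridge sequence. Ridge regression with $\varphi^\gamma$ is universally consistent if and only if the limit is infinite. This is the case for $\gamma_k=\Gamma(1+k/2)$.*

*Proof.* If the limit is infinite, then $\mathcal A\subset H_b$, and Theorem 2.3 applies. Otherwise Proposition 4.2 (a) applies. □

### 5.2 Rough Paths, Discretised Data and the Regression Operator

For $p\ge1$, let $\mathcal X_p$ be the Polish space of time-augmented geometric $p$-rough paths, that is, the $p$-variation closure of the canonical lifts of $\bar x$ for $x\in\mathcal X$.

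**Proposition 5.4.** *Let $\lambda_n$ be as in Theorem 5.1. Both positive conclusions of that theorem remain true in each of the following settings.*

*(a) $X$ takes values in $\mathcal X_p$, $\sigma_n\to\infty$, and $\sigma_n=o((\log n)^{1/p})$.*

*(b) $X$ takes values in $\mathcal X$ and (2) holds, but the estimator only receives the piecewise linear interpolations of the training and test paths on deterministic grids whose mesh tends to zero, at any rate.*

Part (a) covers the Stratonovich lift of every continuous semimartingale started at zero. Part (b) addresses, for our estimator, the discretisation question in [21, Remark 5.10].

*Proof.* (a) We use three known facts.

- The levels $S_k$ extend continuously to $\mathcal X_p$ and satisfy the shuffle identity. They obey $\|S_k(x)\|\le C(x)^k/\Gamma(1+k/p)$, where $C(x)$ is a constant multiple of the homogeneous $p$-variation norm [13].
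- The signature is injective on $\mathcal X_p$, by [4] and the time augmentation.
- Two distinct signatures are separated by a unitary development [8, Theorem 4.8]. This is the sum of the series obtained by substituting skew-Hermitian matrices for $e_0,\dots,e_d$.

The entries of a unitary development are bounded, and their real and imaginary parts have the form (8). So Proposition 3.1 holds on $\mathcal X_p$ with the same proof, and $B_n(f)\to0$.

Let $G:=\{C(x)\le M\}$, and let $E$ be the sum of the levels $k\le a\log n$, where $a:=1/(2\log(d+1))$. Then $\dim E=O(\sqrt n)$. Since $\Gamma(1+k/p)\ge(k/ep)^{k/p}$, there are $\varepsilon_n\to0$ with $\sigma_n^k\|S_k\|\le\varepsilon_n^k$ on $G$ for all $k>a\log n$. So $\operatorname{dist}(\varphi_{\sigma_n},E)\le n^{-A}$ on $G$ for large $n$. Apply Lemma 2.2 (iii) and let $M\to\infty$.

(b) The interpolations satisfy $\|X^{(n)}-X\|\to0$ pointwise. Apply Lemma 2.2 to $(X^{(n)},Z)$, and let $f_n$ be the regression function of this pair. For $h\in\mathcal A$, orthogonal projection and bounded convergence give

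$$\|f(X)-f_n(X^{(n)})\|_2^2+\|f_n(X^{(n)})-h(X^{(n)})\|_2^2=\|f(X)-h(X^{(n)})\|_2^2\longrightarrow\|f-h\|^2_{L^2(P)} .$$

Hence $f_n(X^{(n)})\to f(X)$ in $L^2$, and $B_n(f_n)\to0$ by (7). The set $G$ in the proof of Theorem 5.1 is open, so $\liminf_n\mathbb P(X^{(n)}\in G)\ge P(G)$. Thus $\mathbb EW_{00}\to0$ as before. □

Now let $Y$ be a second absolutely continuous process started at zero. Applied to $Z=g(Y)$, the damped estimator is linear in $g$ and converges in mean square for every $g\in L^2(\mathbb P_Y)$. It therefore estimates the regression operator $g\mapsto\mathbb E[g(Y)|X]$ universally consistently, in the sense of [21, Definition 2.6].

The two-stage estimator of [21, Algorithm I] regresses the signature of $Y$ on $X$ and pairs the result with a signature representation of $g$. Its unnormalised, untruncated analogue also works, although the conditional expected signature need not exist.

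**Corollary 5.5.** *Under the positive conditions of Theorem 5.1, let $(X_j,Y_j)_{j\ge0}$ be iid and $g\in L^2(\mathbb P_Y)$. Put $\hat\Upsilon(x):=\sum_{j=1}^n\omega_j(x)\varphi_{\sigma_n}(Y_j)$. Let $\hat\ell_g$ solve (4) for the data $(Y_j,g(Y_j))_{j=1}^n$ and the features $\varphi_{\sigma_n}$. Then*

$$\langle\hat\ell_g,\hat\Upsilon(X_0)\rangle\longrightarrow\mathbb E[g(Y_0)\,|\,X_0]\qquad\text{in probability}.$$

*Proof.* Put $\hat g:=\langle\hat\ell_g,\varphi_{\sigma_n}\rangle$, $r_0:=0$, and $r_j:=g(Y_j)-\hat g(Y_j)$ for $j\ge1$. By Theorem 5.1, it suffices to show that $\sum_j\omega_j(X_0)r_j=(Wr)_0/(1-W_{00})$ tends to zero in probability.

Let $W'$ and $B_n'$ be the analogues of $W$ and $B_n$ for $Y_0,\dots,Y_n$. Put $\mathbf g:=(g(Y_j))_{j=0}^n$ and $\Delta:=g(Y_0)-\hat g(Y_0)$. As in Lemma 2.2 (i), $r$ is $(I-W')$ applied to $\mathbf g$ with its zeroth entry reduced by $\Delta$. Hence

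$$|(Wr)_0|\le\big|\big(W(I-W')\mathbf g\big)_0\big|+|\Delta| .$$

By exchangeability, the first term has second moment at most $B_n'(g)\to0$. The second tends to zero in probability by Theorem 5.1 applied to $(Y,g(Y))$. Finally, $W_{00}\to0$ in probability. □

### 5.3 Consistent Least Squares without Density

Fix a grid $0=t_0<\dots<t_q=1$. Identify the paths that are linear on each grid interval with their values in $\mathbb R^D$, where $D=dq$, and restrict $V_m$ to these paths. With $\mathrm{Pol}_m$ the polynomials on $\mathbb R^D$ of degree at most $m$, we have

$$\mathrm{Pol}_{\lfloor m/q\rfloor}\subseteq V_m\subseteq\mathrm{Pol}_m . \tag{11}$$

The right inclusion is immediate from the definition of $S_k$. For the left one, the linear forms $\int_0^1t^a\,\mathrm dx^i_t$ with $0\le a<q$ belong to $V_q$. They are linearly independent, since a nonzero step function with $q$ steps has positive integral against some polynomial of degree less than $q$. So $V_q$ contains all linear forms, and the shuffle identity gives their products.

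The next theorem holds for any increasing spaces $V_m$ satisfying (11), including $V_m=\mathrm{Pol}_m$. Write $\hat f_{n,m}$ and $\check f_{n,m}$ for least squares on $V_m$ and its damped version.

To select the level from data, take an independent validation sample $(X_i',Z_i')_{i=1}^n$. Let $T$ denote clipping to $[-n^{1/8},n^{1/8}]$, and put

$$\hat m\in\operatorname*{arg\,min}_{0\le m\le n}\ \frac1n\sum_{i=1}^n\big(TZ_i'-T\check f_{n,m}(X_i')\big)^2+\frac{\dim V_m}n . \tag{12}$$

**Theorem 5.6.** *Let $X$ take values in $\mathbb R^D$, and let $\mathbb EZ^2<\infty$.*

*(a) Suppose that*

$$m_n\to\infty,\qquad m_n^D=o(n),\qquad n\,\mathbb P(|X|>\varepsilon m_n)=o(m_n)\quad\text{for every }\varepsilon>0. \tag{13}$$

*Then $\hat f_{n,m_n}$ is consistent and $\check f_{n,m_n}$ is mean-square consistent.*

*(b) If $\mathbb P(|X|>r)=o(r^{1-D})$, then levels satisfying (13) exist, and $\hat f_{n,\hat m}$ is consistent. In particular, $\hat f_{n,\hat m}$ is universally consistent when $D=1$.*

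*(c) For every $D\ge2$ there is a pair $(X,Z)$ with $\mathbb P(|X|>r)=O(r^{1-D})$ such that $\hat f_{n,m_n}$ is inconsistent for every sequence of levels at which it is uniquely defined with probability tending to one.*

*Proof.* (a) Lemma 2.2 (iii) gives $\mathbb EW_{00}\le(m_n+1)^D/(n+1)\to0$. Trigonometric polynomials are dense in $L^2(P)$, by uniqueness of Fourier transforms. So it suffices to show $B_n(g)\to0$ for $g=\cos\langle\theta,\cdot\rangle$ and $g=\sin\langle\theta,\cdot\rangle$.

Put $k:=\lfloor m_n/(3q)\rfloor$, $\varepsilon:=e^{-2}/(1+|\theta|)$ and $R:=\varepsilon k$. The Taylor polynomial $g_k$ of $g$ of degree $k$ satisfies

$$|g-g_k|\le\frac{(|\theta|R)^{k+1}}{(k+1)!}\le e^{-k}\qquad\text{on }\{|x|\le R\}.$$

Let $O:=\{0\le i\le n:|X_i|>R\}$. By (13) and Markov's inequality, $\mathbb P(|O|>k)\to0$. When $|O|\le k$, define

$$u(x):=\prod_{i\in O}\Big(1-\frac{\langle x,X_i\rangle^2}{|X_i|^4}\Big),\qquad h:=g_ku\in\mathrm{Pol}_{3k}\subseteq V_{m_n}.$$

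The factor $u$ vanishes at every $X_i$ with $i\in O$. On $\{|x|\le R\}$ it satisfies $0\le u\le1$ and $1-u\le k|x|^2/R^2=|x|^2/(\varepsilon^2k)$. Therefore, at every sample point, inside or outside the ball,

$$|g(X_i)-h(X_i)|\le e^{-k}+\min\Big\{1,\frac{|X_i|^2}{\varepsilon^2k}\Big\}.$$

Use this sample-dependent $h$ in (6), and use $h=0$ when $|O|>k$. By dominated convergence,

$$B_n(g)\le\mathbb P(|O|>k)+\mathbb E\Big(e^{-k}+\min\Big\{1,\frac{|X|^2}{\varepsilon^2k}\Big\}\Big)^2\longrightarrow0 .$$

(b) Put $t(r):=\sup_{s\ge r}s^{D-1}\mathbb P(|X|>s)$, which decreases to zero. Choose $\delta_n\to0$ so slowly that $\delta_n\ge n^{-1/(4D)}$ and $t(n^{1/(2D)})/\delta_n^D\to0$. For $m_n:=\lceil\delta_nn^{1/D}\rceil$, fixed $\varepsilon>0$ and large $n$,

$$\frac{n\,\mathbb P(|X|>\varepsilon m_n)}{m_n}\le\varepsilon^{1-D}\,\frac{t(n^{1/(2D)})}{\delta_n^D}\longrightarrow0 .$$

So (13) holds. The passage from $m_n$ to $\hat m$ is carried out in Appendix A.3.

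(c) Let $P$ give mass $1/2$ to the uniform law on the unit cube. Let it give mass $p_j:=c(1+|j|)^{-D}$ to $x^{(j)}:=(j,0,\dots,0)$ for $j\in\mathbb Z$, where $\sum_jp_j=1/2$. Let $Z:=\mathbb 1\{X=0\}+\xi$, with $\xi$ independent and standard normal. Suppose that $\hat f_{n,m_n}$ is unique with probability tending to one, and consistent.

On the event of uniqueness, $\operatorname{tr}W=\dim V_{m_n}$ and $W_{00}<1$. By Lemma 2.2 (i) and $W^2=W$, the prediction is then conditionally Gaussian given the covariates, with variance $W_{00}/(1-W_{00})$. Consistency forces $W_{00}\to0$ in probability. Hence $\dim V_{m_n}=o(n)$, and (11) gives $m_n^D=o(n)$.

Now take $J:=\max\{2m_n,\lceil\log n\rceil\}$. The first quantity in (9) is $O(J^D/n)$, which tends to zero. The second vanishes if $\pi_n$ is the restriction of $\hat f_{n,m_n}$ to the first axis. Lemma 4.1 gives a contradiction. □

**Example 5.7 (Black–Scholes).** Let $X$ record a geometric Brownian motion at $t_1,\dots,t_q$, minus its initial value, so that $D=q$. Write the price at $t_1$ as $e^{\mu+v\xi}$ with $\xi$ standard normal. Following Stieltjes, put $Z:=\sin(2\pi\xi/v)$. Then $\mathbb E[e^{kv\xi}Z]=0$ for every integer $k$. By independence of the returns, $Z$ is orthogonal to every polynomial in $X$.

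So the population least squares fit is identically zero at every level, although $\mathbb E[Z|X]=Z$. Yet all moments of $X$ are finite, so (13) holds for $m_n=\lceil n^c\rceil$ with any $0<c<1/D$. The sample least squares fit therefore converges to $Z$. ◆

**Remark 5.8 (Rates).** Failure of density need not even change the exponent of the rate. Suppose that $X\in\mathbb R^D$ has all moments, that $\mathbb E[Z^2|X]$ is bounded, and that $f$ has bounded continuous derivatives up to order $s\in\mathbb N$. Jackson's theorem on $[-R,R]^D$ gives, for $R\ge1$,

$$B_n(f)\le C(R/m)^{2s}+\|f\|_\infty^2(n+1)\,\mathbb P(|X|>R).$$

Take $R=n^\varepsilon$ with $\varepsilon>0$ arbitrary, and $m=\lceil n^{1/(2s+D)}\rceil$. Lemma 2.2 bounds the mean-square error of $\check f_{n,m}$ by $n^{-2s/(2s+D)+o(1)}$. This is Stone's optimal exponent [24]. ◆

**Remark 5.9 (Scope).** All results concern iid samples. The negative results use specially constructed laws and deterministic tuning sequences, although in Theorems 5.2 and 5.6 (c) these sequences may depend on the law. We do not decide whether (3) can be dropped for laws with a density, or whether unpenalised least squares is consistent for continuously observed geometric Brownian motion. ◆

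## Appendix A Further Proofs

### A.1 Ad Section 3

#### A.1.1 Proof of Lemma 3.2

Put $M:=L+2$ and $b:=A+ecM$. Choose first $a\in(0,b)$ and then $\varepsilon\in(0,1)$ such that

$$a\log(edb/a)\le\tfrac12\qquad\text{and}\qquad a\log(1/\varepsilon)\ge A+c(M+1).$$

Let $x=z+y$ with $\|y\|\le\varepsilon$. Expanding $\mathrm d\bar x=\mathrm d\bar z+\mathrm dy$ gives $S_k(x)=\sum_{j=0}^kS_{k,j}(y)$, where $S_{k,j}$ collects the terms with exactly $j$ factors $\mathrm dy$. Bounding the integrators by their variation measures yields

$$\|S_{k,j}(y)\|\le\frac{(1+L)^{k-j}}{(k-j)!}\,\frac{\varepsilon^j}{j!}.$$

Let $E$ be the span of all $S_{k,j}(y)$ with $y\in\mathcal X$, $k\le b\log n$ and $j\le a\log n$.

*Distance.* In $\varphi_\sigma(x)$, the terms with $k>b\log n$ have total norm at most

$$\sum_{k>b\log n}\frac{(\sigma M)^k}{k!}\le n^{-b}e^{e\sigma M}\le n^{-A}.$$

The terms with $j>a\log n$ have total norm at most

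$$e^{\sigma M}\sum_{j>a\log n}\frac{(\sigma\varepsilon)^j}{j!}\le e^{\sigma(M+1)}\varepsilon^{a\log n}\le n^{-A}.$$

*Dimension.* Write $\mathbf z_{s,t}$ for the full signature of $\bar z$ over $[s,t]$. Then $S_{k,j}(y)$ is a sum, over $i_1,\dots,i_j\in\{1,\dots,d\}$, of integrals over $t_1<\dots<t_j$ against $\mathrm dy^{i_1}_{t_1}\cdots\mathrm dy^{i_j}_{t_j}$. The integrand is the level-$k$ part of

$$\mathbf z_{0,t_1}\otimes e_{i_1}\otimes\mathbf z_{t_1,t_2}\otimes\dots\otimes e_{i_j}\otimes\mathbf z_{t_j,1}.$$

Suppose that $z$ has $q$ linear pieces. Split the simplex into at most $(j+1)^q$ cells, according to how many of the $t_i$ lie in each piece. On each cell, the integrand is a tensor-valued polynomial of degree at most $k-j$ in $j$ variables. It has at most $\binom kj$ coefficients, and they do not depend on $y$. Hence

$$\dim E\le\sum_{k\le b\log n}\ \sum_{j\le a\log n}(j+1)^qd^j\binom kj\le n^{o(1)}\Big(\frac{edb}a\Big)^{a\log n}\le n^{1/2+o(1)}.\qquad\square$$

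#### A.1.2 Proof of Lemma 3.3

Consider the words $0^{a_0}1\,0^{a_1}1\cdots1\,0^{a_j}$ with $a_0+\dots+a_j=j$. They give $\binom{2j}j\ge2^j$ orthonormal tensors of level $2j$. So some unit vector $\ell$ in their span is orthogonal to $E$. Let $(c_a)$ be its coefficients. Then $\max_a|c_a|\ge\binom{2j}{j}^{-1/2}>2^{-j}$.

Put $F(x):=\langle\ell,S_{2j}(x)\rangle$, so that $\operatorname{dist}(\varphi_\sigma(x),E)\ge\sigma^{2j}|F(x)|$. Integrating out the time letters gives

$$F(x)=\int_{t_1<\dots<t_j}Q(t_1,t_2-t_1,\dots,1-t_j)\,\mathrm dx^1_{t_1}\cdots\mathrm dx^1_{t_j},\qquad Q(u):=\sum_ac_a\prod_{i=0}^j\frac{u_i^{a_i}}{a_i!}.$$

Let $s:=\sup\{|F(x)|:\|x-z\|\le\eta\}$, and fix $0<t_1<\dots<t_j<1$. Let $y_i\in\mathcal X$ have derivative $e_1$ times a probability density concentrated near $t_i$, with disjoint supports. For independent uniform signs $\epsilon_i$,

$$\mathbb E\Big[\epsilon_1\cdots\epsilon_j\,F\Big(z+\frac\eta j\sum_{i=1}^j\epsilon_iy_i\Big)\Big]=\Big(\frac\eta j\Big)^j\int Q\ \mathrm dy^1_1\cdots\mathrm dy^1_j .$$

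Indeed, only terms containing each $y_i$ exactly once survive the expectation, and only one ordering is compatible with the supports. Shrinking the supports shows that $|Q|\le s(j/\eta)^j$ on the unit simplex.

The polynomial $Q$ is homogeneous of degree $j$. So $c_a=\partial^aQ$ equals the mixed forward difference of $Q$ of order $a$ at zero, with unit steps. This difference is a signed sum of $2^j$ values of $Q$ at nonnegative points with coordinate sum at most $j$. Consequently,

$$2^{-j}<\max_a|c_a|\le2^jj^j\,s\,(j/\eta)^j .$$

Thus $s>(\eta/(4j^2))^j$, which proves the lemma. The same bound holds for every unit vector in the span of these words, so $\dim V_{2j}\ge2^j$. □

### A.2 Ad Section 4

#### A.2.1 Proof of Lemma 4.1

We use a finite-difference identity with deleted nodes, as in dual polynomial constructions [22], and a polynomial version of Ingham's product [15].

*Step 1: a decaying polynomial.* For odd $k$, put

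$$U_k(y):=\frac{\sin(k\arcsin(y/J))}{ky/J}.$$

This is a polynomial of degree $k-1$ with $U_k(0)=1$ and $|U_k(y)|\le\min\{1,J/(k|y|)\}$ on $[-J,J]$. Let $k_i$ be the least odd integer that is at least $J/(11i^{3/2})$, and put $\Psi:=\prod_{i\ge1}U_{k_i}$. Almost all factors equal $1$, and

$$\deg\Psi=\sum_i(k_i-1)\le\frac{2J}{11}\sum_ii^{-3/2}\le\frac J2 .$$

For $|y|\le J$, each factor with $i\le(|y|/30)^{2/3}$ has modulus at most $11/30<1/e$. Hence

$$|\Psi(j)|\le\psi_j:=\exp\big(1-(|j|/30)^{2/3}\big)\qquad(|j|\le J).$$

*Step 2: removing unobserved atoms.* Let $N_j$ count the training points equal to $x^{(j)}$, and put $\mathcal M:=\{1\le b\le J:N_bN_{-b}=0\}$. Then $\mathbb P(b\in\mathcal M)\le2e^{-np_b}\le2/(np_b)$. By (9) and Markov's inequality, with probability tending to one,

$$\sum_{b\in\mathcal M}b^{-2}\le\frac1{4J},\qquad\text{and hence}\qquad|\mathcal M|\le J/4 .$$

On this event, $\Theta(y):=\prod_{b\in\mathcal M}(1-y^2/b^2)$ has degree at most $J/2$ and satisfies $|\Theta(y)|\le e^{y^2/(4J)}$. It vanishes at each $j$ with $0<|j|\le J$ and $N_j=0$.

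*Step 3: a finite difference.* The product $\pi_n\Theta\Psi$ has degree less than $2J$, so

$$\sum_{|j|\le J}(-1)^j\binom{2J}{J+j}(\pi_n\Theta\Psi)(j)=0 .$$

Moreover,

$$\binom{2J}{J+j}\Big/\binom{2J}J=\prod_{i=1}^{|j|}\Big(1-\frac{2i-1}{J+i}\Big)\le e^{-j^2/(2J)},$$

which absorbs the growth of $\Theta$. Isolate the term $j=0$, and use (9) and $\sum_j\psi_j<\infty$. This gives

$$|\hat f_n(x^{(0)})|\le\sum_{j\ne0}\psi_j\,\mathbb 1\{N_j\ge1\}\,|\hat f_n(x^{(j)})|+o_{\mathbb P}(1). \tag{14}$$

*Step 4: conclusion.* By (5), $N_j\hat f_n(x^{(j)})^2\le\sum_{i=1}^nZ_i^2$. Since $N_j$ is binomial, $\mathbb E[N_j^{-1};N_j\ge1]\le2\,\mathbb E(N_j+1)^{-1}\le2/(np_j)$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[\mathbb 1\{N_j\ge1\}|\hat f_n(x^{(j)})|\big]\le(2\,\mathbb EZ^2/p_j)^{1/2}.$$

As $\sum_j\psi_jp_j^{-1/2}<\infty$, the tails of the series in (14) are small in expectation, uniformly in $n$.

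Suppose that $\hat f_n$ were consistent. Each $x^{(j)}$ is an atom, so $\hat f_n(x^{(j)})\to\mathbb 1\{j=0\}$ in probability. The left side of (14) would then tend to $1$ and the right side to $0$, a contradiction. □

#### A.2.2 Proof of Proposition 4.3

Write $U(a,r)$ for the closed ball in $\mathcal X$ with centre $a$ and radius $r$.

*Step 1: the law.* We construct finite sets $A_k\subset\mathcal X$ and radii $r_k$ such that the balls $U(a,r_k)$, $a\in A_k$, are disjoint. Start with $A_0:=\{0\}$ and $r_0:=1$.

Given $A_{k-1}$, choose $n=n_k\in\mathcal N$ larger than the previous sample sizes, with $n\ge|A_{k-1}|$ and $\eta_n\le r_{k-1}/2$. Let $M\in[4n,5n]$ be a multiple of $|A_{k-1}|$. Abbreviate

$$\varphi:=\varphi_{\sigma_n},\qquad w:=\big(\eta_n\sigma_n^2/(4j_n^2)\big)^{j_n},\qquad s:=w/(2\sqrt M).$$

Consider configurations of $M$ points with equally many in each ball $U(a,\eta_n)$, $a\in A_{k-1}$. The volumes of the parallelepipeds spanned by their feature vectors are bounded. Their supremum is positive by Lemma 3.3, since $M-1<2^{j_n}$. As in the construction of an Auerbach basis, let $A_k$ be a configuration attaining at least half of this supremum.

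By Lemma 3.3, any one point can be moved within its ball so that its feature vector has distance at least $w$ from the span of the others. Near-maximality of the volume shows that it already has distance at least $w/2$. Therefore

$$\Big\|\sum_{a\in A_k}c_a\varphi(a)\Big\|\ge\frac w2\max_a|c_a|\ge s\,|c|\qquad\text{for all }c\in\mathbb R^{A_k}. \tag{15}$$

Choose $r_k\le r_{k-1}/2$ so small that the balls $U(a,r_k)$, $a\in A_k$, are disjoint and $\|\varphi-\varphi(a)\|\le s/20$ on each of them. Each such ball lies inside its parent ball. Let $\nu$ be the law of the limit point of a uniformly chosen nested sequence of balls. It gives mass $1/M$ to each ball of generation $k$.

*Step 2: an isolated pair.* Fix $n=n_k$. For $1\le i\le n$, let $E_i:=\operatorname{span}\{\varphi(X_l):1\le l\le n,\ l\ne i\}$. Call $a\in A_k$ *free for $i$* if $\operatorname{dist}(\varphi(a),E_i)\ge s/\sqrt2$.

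By (15) and the Eckart–Young theorem, every subset $A'\subset A_k$ satisfies

$$\sum_{a\in A'}\operatorname{dist}(\varphi(a),E_i)^2\ge(|A'|-n)s^2 .$$

So at most $2n$ points are not free for $i$, and at least $M/2$ are free.

Let $\Omega_i$ be the event that $X_0$ and $X_i$ lie in the same ball $U(a,r_k)$, with $a$ free for $i$. Conditioning on the other training points gives

$$\mathbb P(\Omega_i)\ge\frac M2\cdot\frac1{(2M)^2}=\frac1{8M}.$$

A ball whose centre is free for $i$ contains no training point other than $X_i$. So the events $\Omega_i$ are disjoint, and their union has probability at least $n/(8M)\ge1/40$.

*Step 3: a large weight.* In $\mathcal H\oplus\mathbb R^n$, put $v_0:=(\varphi(X_0),0)$ and $v_l:=(\varphi(X_l),\sqrt\rho\,u_l)$, where $(u_l)$ is the standard basis of $\mathbb R^n$. The weights $\omega_l=\omega_l(X_0)$ are the coefficients of the orthogonal projection of $v_0$ onto $\operatorname{span}(v_1,\dots,v_n)$.

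Let $\Pi$ project onto the orthogonal complement of $\{v_l:l\ne0,i\}$. Then $\omega_i=\langle\Pi v_0,\Pi v_i\rangle/\|\Pi v_i\|^2$. By (10), $\rho\le w^2/(2000n)\le s^2/100$. Hence, on $\Omega_i$,

$$|\omega_i-1|\le\frac{\|v_0-v_i\|}{\|\Pi v_i\|}\le\frac{\|\varphi(X_0)-\varphi(X_i)\|+\sqrt\rho}{\operatorname{dist}(\varphi(X_i),E_i)}\le\frac{s/10+s/10}{s/2}<\frac12 .$$

Given the covariates, $\hat f_n(X_0)-f(X_0)$ is Gaussian, and on $\Omega_i$ its variance is at least $\omega_i^2\ge1/4$. Its modulus is then at least $1/4$ with conditional probability at least $1/2$. Together with Step 2, this gives the bound $1/80$. □

### A.3 Ad Section 5

#### A.3.1 Proof of Theorem 5.6 (b): The Validated Level

Let $(m_n)$ satisfy (13). Put $\mathcal R^*:=\mathbb E(Z-f(X))^2$, and put $\mathcal R(g):=\mathbb E(TZ-Tg(X))^2$ for fixed functions $g$.

The losses in (12) lie in $[0,4n^{1/4}]$. Condition on the training sample and apply Hoeffding's inequality to the $n+1$ candidates. Their validation errors differ from $\mathcal R(\check f_{n,m})$ by $o_{\mathbb P}(1)$, uniformly in $m$. Since $T$ is a contraction, part (a) yields

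$$\mathcal R(\check f_{n,\hat m})+\frac{\dim V_{\hat m}}n\le\mathcal R^*+\|\check f_{n,m_n}-f\|^2_{L^2(P)}+\frac{\dim V_{m_n}}n+o_{\mathbb P}(1)=\mathcal R^*+o_{\mathbb P}(1).$$

On the other hand, every $g$ satisfies

$$\mathcal R(g)^{1/2}\ge\big(\mathcal R^*+\|Tg-f\|^2_{L^2(P)}\big)^{1/2}-\|Z-TZ\|_2,$$

and $\|Z-TZ\|_2\to0$. So both $\|T\check f_{n,\hat m}-f\|_{L^2(P)}$ and $\dim V_{\hat m}/n$ tend to zero in probability. The clipping level diverges, and hence $\check f_{n,\hat m}(X_0)\to f(X_0)$ in probability.

It remains to remove the damping. Let $W^{(m)}$ be the matrix $W$ at level $m$. The spaces $V_m$ are nested, so $W^{(m)}_{00}$ is nondecreasing in $m$. Fix $\delta>0$, and let $m'$ be the largest level with $\dim V_{m'}\le\delta n$. With probability tending to one, $W^{(\hat m)}_{00}\le W_{00}^{(m')}$, and the latter has mean at most $\delta$. Thus $W_{00}^{(\hat m)}\to0$ in probability. Lemma 2.2 (i) now gives $\hat f_{n,\hat m}(X_0)\to f(X_0)$ in probability. □
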